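\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[margin=2.5cm]{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{A Short Proof of the Capacity Region for\\
Multi-Resolution Streaming in Peer-to-Peer Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a source that streams independent layers to peers with nested demands, over a fully-connected network whose only limits are the upload capacities of its nodes. Karag\"oz, Yavuz, Ho and Effros found the capacity region of this problem under arbitrary coding and showed that routing attains it. We give a short, self-contained proof of their theorem. From any code we extract one number per layer. The chain rule for entropy shows that these numbers satisfy a system of linear inequalities, and the same system is what a greedy two-hop routing scheme needs. A summation by parts then gives the known formula for the region.
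\end{abstract}

\section{Introduction}\label{intro}

We study the delivery of a layered stream, such as a scalably coded video~\cite{schwarz}, from one source to peers that want it at different resolutions. Each peer asks for the first few layers, so the sets of receivers of the layers are nested.

The network follows the upload-constrained model of~\cite{mundinger}: any node may send to any other, and each node has a bound on the total rate it sends. The capacity region is the set of vectors of layer rates at which all demands can be met. A scheme may mix different layers (inter-session coding), code within each layer separately (intra-session coding), or merely copy and forward (routing).

For one layer, the Mutualcast scheme of Li, Chou and Zhang~\cite{mutualcast} hands each piece of the data to a single relay, and Chiu et al.~\cite{chiu} showed that coding does no better than routing. Sengupta et al.~\cite{sengupta} proved routing optimal against inter-session coding when any two receiver sets are equal or disjoint. Ponec et al.~\cite{ponec} proved it optimal against intra-session coding for layered streams. Karag\"oz, Yavuz, Ho and Effros~\cite{kyhe} settled the layered problem under arbitrary coding, with an explicit formula for the region. Their proof, the only one we know of, rests on six lemmas. The converse needs two long entropy computations. The routing scheme comes from an induction that reallocates capacity and tracks how the formula changes at each step.

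This paper reproves the theorem of~\cite{kyhe} in full, using no result from that paper. We take from it the margins and the dominant subsequence in which the region is stated, and several ideas for the converse: treating a set of peers as one node, measuring the information about a layer that reaches peers who do not want it, singling out a peer that wants every layer, and summing by parts. Our trees are those of Mutualcast. The simplification has two sources. First, we measure the information about each layer \emph{conditionally on the lower layers}, so that Lemmas 4 and 5 of~\cite{kyhe} can each be replaced by one application of the chain rule. Second, we observe that the resulting inequalities are already sufficient for routing. A greedy assignment then replaces Lemmas 1, 2, 3 and 6 of~\cite{kyhe} and the main induction.

\section{Problem Definition}\label{probdef}

The nodes are a source $p_0$ and peers $p_1,\ldots,p_k$. Node $p_i$ has upload capacity $C_i\ge 0$, and $C(S)$ is the total capacity of a set $S$ of nodes. The source holds layers $x_1,\ldots,x_n$ with rates $L_1,\ldots,L_n\ge 0$, and we put $L=L_1+\cdots+L_n$. Capacities and rates are rational, which up to a change of unit is the assumption of~\cite{kyhe}. Remark~\ref{asymptotic} removes it.

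Let $X_j$ consist of the source and the peers that demand $x_j$. Demands are nested, and every layer is wanted by some peer:
\[
\{p_0\}\subsetneq X_n\subseteq\cdots\subseteq X_1=\{p_0,p_1,\ldots,p_k\}.
\]
Let $m_j$ be the number of peers in $X_j$, so that $m_1\ge\cdots\ge m_n\ge 1$. The highest layer demanded by a peer $p$ is denoted by $r(p)$.

In a scheme of block length $b$, the layers are independent uniform strings of $bL_1,\ldots,bL_n$ bits. All entropies are divided by $b$, so $H(x_j)=L_j$. The scheme is a finite sequence of transmissions in a fixed order. We write $S\to S'$ for everything sent from nodes of $S$ to nodes of $S'$, and $Y_p$ for everything received by $p$. The rate vector is \emph{achievable} if some scheme meets the following conditions.

\textit{i)} Whatever the source sends is a function of the layers.

\textit{ii)} Whatever a peer sends is a function of what it has received earlier.

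\textit{iii)} For every node $p_i$ we have $\sum_{q}H(p_i\to q)\le C_i$.

\textit{iv)} For every peer $p$, the layers $x_1,\ldots,x_{r(p)}$ are functions of $Y_p$.

A transmission to a set $S$ of peers either comes from outside $S$ or is computed from earlier transmissions to $S$. Induction on the order of transmissions therefore gives the \emph{supernode property}:
\begin{equation}\label{supernode}
(X_1\setminus S)\to S\ \text{ determines } Y_p \text{ for every } p\in S.
\end{equation}

We have made two conventions of~\cite{kyhe} explicit. The order of transmissions is not written there, but it underlies the use of~\eqref{supernode} there; without it, two peers could ``receive'' the stream from each other alone. Also, our $m_j$ is written $|X_j|$ there. This count must exclude the source, as the case of one peer and one layer shows.

\section{Approach}\label{approach}

We begin by counting uploads informally. A bit of $x_j$ needs $m_j$ uploads to reach its receivers, and one more if it passes through a peer outside $X_j$. If a part of $x_j$ of rate $y_j$ takes such a detour, we expect
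\begin{equation}\label{total}
C(X_1)\ \ge\ \sum_{j=1}^n m_jL_j+\sum_{j=1}^n y_j .
\end{equation}
The source uploads every bit at least once. A bit of $x_i$ that takes no detour needs $m_i-1$ further uploads, all by nodes of $X_i$. Since $X_i\subseteq X_j$ for $i\ge j$, we also expect
\begin{equation}\label{cut}
C(X_j)\ \ge\ L+\sum_{i=j}^n (m_i-1)(L_i-y_i),\qquad j=1,\ldots,n.
\end{equation}
Section~\ref{converse} proves that every scheme, however it codes, has $C_0\ge L$ and yields numbers $0\le y_j\le L_j$ satisfying \eqref{total} and \eqref{cut}. Section~\ref{routing} turns any such numbers into a routing scheme. These two facts alone show that routing is optimal.

To get a formula for the region, we minimize $\sum_j y_j$ subject to~\eqref{cut}. The answer is expressed through the \emph{margins} of~\cite{kyhe},
\[
N_j=L+\sum_{i=j}^n (m_i-1)L_i-C(X_j)\quad(1\le j\le n),\qquad N_{n+1}=0 .
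\]

\begin{dfn}
Let $d_1<\cdots<d_{h+1}=n+1$ be the indices $j$ such that $N_j>N_i$ for all $i>j$. Then $N_{d_1},\ldots,N_{d_{h+1}}$ is the dominant subsequence of the margins, and we set
\[
\Delta=\sum_{i=1}^h\frac{N_{d_i}-N_{d_{i+1}}}{m_{d_i}-1}.
\]
\end{dfn}

\begin{lem}\label{minimum}
Suppose $C_0\ge L$. Then the denominators in $\Delta$ are positive, and $\Delta$ is the minimum of $\sum_j y_j$ over all $y$ that satisfy \eqref{cut} and $0\le y_j\le L_j$ for every $j$. This holds for real capacities and rates; for rational ones, some minimizer is rational.
\end{lem}

The proof is in the Appendix.

\section{Converse Bound from the Chain Rule}\label{converse}

This section shows that the count above is valid for arbitrary codes.

\begin{thm}\label{necessary}
In the model of Section~\ref{probdef}, every achievable rate vector satisfies
\begin{equation}\label{region}
C_0\ge L\qquad\text{and}\qquad C(X_1)\ge\sum_{j=1}^n m_jL_j+\Delta .
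\end{equation}
\end{thm}

\begin{proof}
Fix a scheme and a peer $q\in X_n$, so that $Y_q$ determines all the layers. By~\eqref{supernode} applied to the set of all peers, the transmissions of the source determine $Y_q$. Hence $C_0\ge L$.

Let $Z_j=(Y_p : r(p)<j)$ be everything received by the peers outside $X_j$, and define $y_j\in[0,L_j]$ by
\[
L_j-y_j=H(x_j\mid x_1,\ldots,x_{j-1},Z_j).
\]
By Lemma~\ref{minimum}, it suffices to prove \eqref{total} and \eqref{cut} for these numbers.

\textit{Proof of \eqref{total}.} Apply the chain rule to the list
\[
x_1,\ \ (Y_p)_{r(p)=1},\ \ x_2,\ \ (Y_p)_{r(p)=2},\ \ \ldots,\ \ x_n,\ \ (Y_p)_{r(p)=n},
\]
whose joint entropy is $L$. The entry $x_j$ contributes exactly $L_j-y_j$. The entry $Y_p$ contributes at most
\[
H(Y_p\mid x_1,\ldots,x_{r(p)})=H(Y_p)-\sum_{j\le r(p)}L_j ,
\]
where the equality holds because $p$ decodes these layers. Summing over the list gives
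\[
L\ \le\ \sum_j (L_j-y_j)+\sum_p H(Y_p)-\sum_j m_jL_j .
\]
Since $\sum_pH(Y_p)\le C(X_1)$ by condition iii, this proves~\eqref{total}.

\textit{Proof of \eqref{cut}.} Fix $j$ and let $S=(X_1\setminus X_j)\cup\{q\}$. Every node outside $S$ lies in $X_j$, so $X_j\to S$ determines $Y_q$ by~\eqref{supernode}. Thus
\[
H(X_j\to S)\ge L .
\]
Now let $p\ne q$ be a peer in $X_j$. What $p$ receives from outside $X_j$ is a function of $Z_j$. Hence $X_j\to p$ and $Z_j$ together determine $Y_p$, and with it $x_1,\ldots,x_{r(p)}$. Therefore
\[
H(X_j\to p)\ \ge\ H(x_1,\ldots,x_{r(p)}\mid Z_j)
\ \ge\ \sum_{i=j}^{r(p)}H(x_i\mid x_1,\ldots,x_{i-1},Z_j)
\ \ge\ \sum_{i=j}^{r(p)}(L_i-y_i),
\]
where the last step uses that $Z_j$ is part of $Z_i$ for $i\ge j$. Add these bounds, over all such $p$, to the bound for $S$. The left sides involve disjoint sets of links sent by nodes of $X_j$, so their sum is at most $C(X_j)$. On the right, each $i\ge j$ occurs once for each of the $m_i-1$ peers of $X_i$ other than $q$. This proves~\eqref{cut}.
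\end{proof}

\section{A Greedy Routing Scheme that Meets the Bound}\label{routing}

We now read \eqref{total} and \eqref{cut} as instructions for routing.

\begin{thm}\label{sufficient}
In the model of Section~\ref{probdef}, every rate vector satisfying \eqref{region} is achievable by routing along trees of depth at most two.
\end{thm}

\begin{proof}
By Lemma~\ref{minimum}, there are rational $y_j\in[0,L_j]$ that satisfy \eqref{total} and \eqref{cut}.

We cut the layers into pieces and give each piece a \emph{relay}. If the relay of a piece of $x_j$ is a peer, the source sends it the piece, and it forwards the piece to all other peers in $X_j$. If the relay is the source, it sends the piece directly to all peers in $X_j$. In both cases the first copy is sent by the source, and we reserve $L\le C_0$ of its capacity for the first copies of all pieces. The other copies are charged to the relay. Per unit of rate, the charge is $m_j-1$ if the relay lies in $X_j$, and $m_j$ if it does not.

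First, for $j=n,n-1,\ldots,1$ in turn, we assign a part of $x_j$ of rate $L_j-y_j$ to relays in $X_j$. When layer $j$ is reached, the capacity committed so far is $L+\sum_{i>j}(m_i-1)(L_i-y_i)$. By~\eqref{cut}, the nodes of $X_j$ still have at least $(m_j-1)(L_j-y_j)$ to spare. Collect exactly this amount from them, and let a node that contributes $c$ relay a piece of rate $c/(m_j-1)$. If $m_j=1$, let the source be the relay, at no charge.

It remains to deliver a part of rate $y_j$ of each layer $x_j$. By~\eqref{total}, the spare capacity of the whole network is now
\[
C(X_1)-L-\sum_j(m_j-1)(L_j-y_j)\ \ge\ \sum_j m_jy_j .
\]
For each $j$, collect $m_jy_j$ of it from arbitrary nodes. A node that contributes $c$ relays a piece of $x_j$ of rate $c/m_j$, and is charged at most $c$.

Every piece now has a relay, and no capacity is exceeded. All contributions can be taken rational, so for a suitable block length every piece is a whole number of bits.
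\end{proof}

Theorems \ref{necessary} and \ref{sufficient} together give the main result of~\cite{kyhe}.

\begin{cor}[Karag\"oz, Yavuz, Ho and Effros]\label{capacity}
In the model of Section~\ref{probdef}, the rate vectors $(L_1,\ldots,L_n)$ achievable with arbitrary coding are exactly those for which
\[
C_0\ge\sum_{j=1}^n L_j
\qquad\text{and}\qquad
\sum_{i=0}^k C_i\ \ge\ \sum_{j=1}^n m_jL_j+\sum_{i=1}^h\frac{N_{d_i}-N_{d_{i+1}}}{m_{d_i}-1},
\]
where $N_{d_1},\ldots,N_{d_{h+1}}$ is the dominant subsequence of the margins. Routing achieves every one of them.
\end{cor}

\begin{rem}\label{asymptotic}
The region is the same for real capacities and rates if achievability asks only for a sequence of schemes with $b\to\infty$, rates tending to $(L_1,\ldots,L_n)$, and error probability $\epsilon\to0$. For routing, round each piece down to a whole number of bits. For the converse, note that the source can simulate the entire scheme. Let it send each peer a final message, which is blank if that peer would decode correctly and contains all the layers otherwise. Decoding becomes exact, and the upload of the source grows by at most $k\bigl(1/b+\epsilon(L+o(1))\bigr)=o(1)$. The proof of Theorem~\ref{necessary} then gives $C_0\ge L$, \eqref{total} and \eqref{cut} up to $o(1)$. Apply Lemma~\ref{minimum} to a limit point of the vectors $y$.
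\end{rem}

\section{Conclusion}

We have given a short proof of the capacity theorem of~\cite{kyhe} for nested demands in fully-connected, upload-constrained networks. The proof also explains why coding brings no gain. For any code, the quantity $y_j=I(x_j;Z_j\mid x_1,\ldots,x_{j-1})$ measures what the peers outside $X_j$ learn about layer $j$. A routing scheme that sends at most this much of each layer through those peers fits within the same capacities.

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{minimum}]
Put $T_j=\sum_{i\ge j}(m_i-1)y_i$, with $T_{n+1}=0$, and $M_j=\max\{N_j,\ldots,N_{n+1}\}$. Condition~\eqref{cut} says that $T_j\ge N_j$ for all $j$. For $y\ge0$ the sequence $T_j$ is nonincreasing, so this is equivalent to $T_j\ge M_j$ for all $j$.

We first find a $y$ with $T_j=M_j$ throughout. We have $N_j-N_{j+1}\le(m_j-1)L_j$, because $C(X_j)\ge C(X_{j+1})$ when $j<n$, and $C(X_n)\ge C_0\ge L$ when $j=n$. Hence
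\begin{equation}\label{step}
0\ \le\ M_j-M_{j+1}=\max\{0,\,N_j-M_{j+1}\}\ \le\ (m_j-1)L_j .
\end{equation}
The difference $M_j-M_{j+1}$ equals $N_{d_i}-N_{d_{i+1}}>0$ if $j=d_i$ with $i\le h$, and is zero otherwise. In particular, \eqref{step} forces $m_{d_i}\ge2$. Let $1,\ldots,t$ be the indices with $m_j\ge2$, where possibly $t=0$, and put $w_j=1/(m_j-1)$ for these indices. Define
\[
y_j^*=w_j(M_j-M_{j+1})\quad(j\le t),\qquad y_j^*=0\quad(j>t).
\]
By~\eqref{step}, this vector satisfies $0\le y^*_j\le L_j$ and has $T_j=M_j$ for all $j$. Its entries sum to $\Delta$, and they are rational if the capacities and rates are.

Now let $y\ge0$ be any vector satisfying~\eqref{cut}, and set $w_0=0$. Since $w_0\le w_1\le\cdots\le w_t$ and $T_{t+1}=M_{t+1}=0$, summation by parts gives
\[
\sum_{j=1}^n y_j\ \ge\ \sum_{j=1}^t w_j(T_j-T_{j+1})
=\sum_{j=1}^t(w_j-w_{j-1})T_j
\ \ge\ \sum_{j=1}^t(w_j-w_{j-1})M_j
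=\sum_{j=1}^t y_j^*=\Delta .\qedhere
\]
\end{proof}

\end{document}
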